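# A SHARP KANTOROVICH-TYPE THEOREM FOR ASYNCHRONOUS NONLINEAR MULTISPLITTING RELAXATION WITH AN H-MATRIX LINEARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a semilocal convergence theorem for the asynchronous nonlinear multisplitting AOR method of Bai, Wang and Evans. We assume a compatibly split H-matrix linearization at the starting point and a majorant for the nonlinear remainder, but neither differentiability nor the existence of a solution. For all relaxation parameters in the classical range, we find the exact worst-case threshold on the initial residual for convergence under every admissible schedule, and the exact worst-case radius of convergence about a solution. Exactness is proved for majorants defined on the whole half-line. For the Newton variant with Lipschitz derivative and acceleration factor one, the sharp constant is $1/3$, in place of Kantorovich's $1/2$.

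## 1. Introduction

We study the system of nonlinear equations

$$F(x)=0,\qquad F:\mathcal D\subset \mathbb R^n\to \mathbb R^n. \tag{1.1}$$

Let $J_1,\dots,J_\alpha$ be nonempty, possibly overlapping sets with union $\{1,\dots,n\}$. A nonlinear multisplitting of $F$, in the sense of Frommer [2], consists of

a) mappings $f^{(i)}:\mathcal D\times\mathcal D\to\mathbb R^n$ with $f^{(i)}(x;x)=F(x)$;

b) matrices $E_i=\mathrm{diag}(e^{(i)}_1,\dots,e^{(i)}_n)\ge0$ with $\sum_iE_i=I$ and $e^{(i)}_m=0$ for $m\notin J_i$.

Extending [3], Bai, Wang and Evans [1] based two asynchronous AOR methods on this concept. Method I solves scalar equations exactly, and Method II replaces each solve by one Newton-like step. Let $F(x^*)=0$, let the $f^{(i)}$ be continuously differentiable, and let $F'(x^*)=D-B$ be a compatibly split H-matrix with diagonal $D$. Their theorem says that, for $0\le r\le\omega$ and $0<\omega<2/(1+\rho(|D|^{-1}|B|))$, the iteration converges from some neighbourhood of $x^*$. The size of that neighbourhood is not determined.

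The general theory of asynchronous iterations [4–7] starts from a contraction or from a given family of nested boxes. Later results on nonlinear multisplittings and domain decomposition [8–10], and on rates under delays [11], are likewise local or assume a contraction. For Newton's method, by contrast, Kantorovich's theorem and its majorant versions [12–14] guarantee convergence from data at the starting point, with best possible constants. We know of no such sharp result for asynchronous relaxation, and we prove one here.

To describe the simplest case, suppose that $F'(x^0)=D-B$ is compatibly split and that $\|D^{-1}B\|\le\rho<1$ in a weighted maximum norm. Let the derivatives of the $D^{-1}f^{(i)}$ have Lipschitz constant $K$, and put $\eta=\|D^{-1}F(x^0)\|$. Then for $0\le r\le\omega$, Method I converges from $x^0$ under every admissible schedule if

$$K\eta<\begin{cases}\frac12(1-\rho)^2,&0<\omega\le1,\\[2pt] \frac12\left(\frac1\omega-\rho\right)^2,&1\le\omega\le\frac5{4+\rho},\\[2pt] \frac23(1-\rho)\gamma-\frac29\gamma^2,&\frac5{4+\rho}\le\omega<\frac2{1+\rho},\end{cases} \tag{1.2}$$

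where $\gamma=2/\omega-1-\rho$ in the last line. For every value of $K\eta$ above the right-hand side, convergence fails for some system of three equations, even with bounded delays.

Theorems 1 and 2 prove this for a general majorant, and also give an explicit error bound and the exact convergence radius. Theorems 3 and 4 treat Method II. For Newton steps and $\omega=1$, the sharp condition is $K\eta<\frac13(1-\rho)^2$. Our Newton threshold is also exact on an explicit interval of $\omega>1$, and elsewhere it is within a factor $5/3$ of the best one. Both convergence theorems of [1] follow as special cases.

The majorant with a radius-dependent Lipschitz constant comes from Zabrejko and his coauthors [13, 14], and the use of nested boxes comes from Bertsekas [7]. For Method I with $\omega\le1$, these tools lead rather directly to the first line of (1.2). The other cases need boxes whose centres move along a curve, an estimate for tangent planes on a cube (Lemma 3), and matching extremal systems.

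## 2. The Asynchronous Relaxed Methods

A schedule consists of sets $J_i(p)\subset J_i$ and integers $s^{(i)}_m(p)$, for $p=0,1,2,\dots$. It is *admissible* if

a) each $m\in J_i$ belongs to $J_i(p)$ for infinitely many $p$;

b) $\bigcup_iJ_i(p)\neq\emptyset$ for each $p$;

c) $0\le s^{(i)}_m(p)\le p$;

d) $s^{(i)}_m(p)\to\infty$ as $p\to\infty$.

The methods of [1] can be written as follows.

**Method I.** At step $p$, processor $i$ reads the vector $z$ with $z_m=x_m^{s^{(i)}_m(p)}$. For $m\notin J_i(p)$ it sets $\tilde x_m=z_m$ and $x^{i,p}_m=x^p_m$. For $m\in J_i(p)$, in increasing order, it solves

$$f^{(i)}_m(\zeta_m(\hat x_m))=0,\qquad \zeta_m(\xi):=(z;\tilde x_1,\dots,\tilde x_{m-1},\xi,z_{m+1},\dots,z_n), \tag{2.1}$$

and sets

$$\tilde x_m=z_m+r(\hat x_m-z_m),\qquad x^{i,p}_m=z_m+\omega(\hat x_m-z_m). \tag{2.2}$$

The next iterate is $x^{p+1}=\sum_iE_ix^{i,p}$.

**Method II.** This is Method I with (2.1) replaced by

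$$f^{(i)}_m(\zeta_m(z_m))+H^{(i)}_{mm}(\zeta_m(z_m))\,(\hat x_m-z_m)=0. \tag{2.3}$$

Here $H^{(i)}_{mm}(x;y)$ approximates $\partial f^{(i)}_m(x;y)/\partial y_m$. When the two are equal, we speak of the AOR-Newton method.

Our hypotheses will refer to a point $a$, which is either the starting point or a solution. If (2.1) has several roots, one nearest to $a_m$ is taken. Near a solution, this is the branch used in [1].

Progress is measured by indices $0=p_0<p_1<\cdots$. Given $p_l$, let $p_l'$ be the least index from which on all $s^{(i)}_m(p)\ge p_l$. Then $p_{l+1}$ is the least index such that, during the steps $p'_l\le p<p_{l+1}$, every component $m$ is updated by some processor $i$ with $e^{(i)}_m>0$. These indices are finite for every admissible schedule.

## 3. Preliminary Results

Fix a vector $v>0$. Put $\|x\|=\max_m|x_m|/v_m$ and $\|(x;y)\|=\max\{\|x\|,\|y\|\}$, and let $Q(u,W)$ be the box $\{x:\|x-u\|\le W\}$. Let $Q(a,R)\subset\mathcal D$, where $0<R\le\infty$. We use two hypotheses.

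**(A1)** There are matrices $M_i,N_i$ with $M_i-N_i=A=D-B$, where $D=\mathrm{diag}(A)$ is nonsingular, such that

$$|D_i|-|L_i|-|U_i+N_i|=|D|-|B|,\qquad |D|^{-1}|B|v\le\rho v,\qquad 0\le\rho<1. \tag{3.1}$$

Here $M_i=D_i-L_i-U_i$, where $D_i=\mathrm{diag}(M_i)$ and $-L_i$ consists of the entries $(m,j)$ of $M_i$ with $j<m$ and $j,m\in J_i$.

**(A2)** There is a continuous nondecreasing function $k\ge0$ such that, for every finite $s\le R$, each remainder

$$P^{(i)}(x;y)=D^{-1}\big[f^{(i)}(x;y)-M_iy+N_ix\big]$$

has Lipschitz constant $k(s)$ on $Q(a,s)\times Q(a,s)$.

The equality in (3.1) is the compatibility condition (4.5) of [1]. Write

$$\bar\omega=\max\{1,\omega\},\qquad\mu=2/\bar\omega-1,\qquad\varepsilon=1-\rho,\qquad\gamma=\mu-\rho .$$

Throughout the paper we assume

$$0\le r\le\omega,\qquad0<\omega<\frac2{1+\rho},\qquad k(0)<\gamma. \tag{3.2}$$

Thus $0<\gamma\le\varepsilon\le1$. With $\eta=\|D^{-1}F(a)\|$ and a constant $C\ge0$, define

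$$\chi(s)=\int_0^sk(\sigma)\,d\sigma,\qquad\phi(s)=\eta-\varepsilon s+\chi(s),$$

$$\Psi(\tau,W)=\eta-\varepsilon\tau-\gamma W+\chi(\tau+W)+CW^2 .$$

The function $\Psi$ is convex. On the diagonal,

$$\psi(t):=\Psi(t,t)=\phi(t)+t\,\Gamma(t),\qquad\Gamma(t):=\int_1^2k(\sigma t)\,d\sigma+Ct-\gamma, \tag{3.3}$$

where $\Gamma$ is continuous and nondecreasing, and $\Gamma(0)<0$. Our threshold for $\eta$ is

$$\Lambda_C=\sup\big\{(\varepsilon+\gamma)t-\chi(2t)-Ct^2:\ 0<2t\le R,\ \Gamma(t)<0\big\}. \tag{3.4}$$

The expression under the supremum equals $\eta-\psi(t)$.

For example, let $k(s)=Ks$ with $K>0$, $C=cK$ and $R\ge\varepsilon/K$. Then $\Gamma(t)<0$ means $Kt<2\gamma/(3+2c)$, and

$$K\Lambda_{cK}=\begin{cases}\dfrac{(\varepsilon+\gamma)^2}{8+4c},&(5+2c)\gamma\ge(3+2c)\varepsilon,\\[8pt] \dfrac{2\varepsilon\gamma}{3+2c}-\dfrac{2\gamma^2}{(3+2c)^2},&\text{otherwise}.\end{cases} \tag{3.5}$$

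For $c=0$ this is the right-hand side of (1.2).

Let $V=\mathrm{diag}(v)$. Both methods and the hypotheses are preserved if we substitute $x=a+Vx'$ and multiply the equations by $(DV)^{-1}$. In all proofs we therefore take

$$a=0,\qquad v=\mathbf 1=(1,\dots,1)^T,\qquad D=I.$$

Applying (A2) on finer and finer subdivisions of a segment gives

$$\|P^{(i)}(\zeta')-P^{(i)}(\zeta)\|\le\chi(\tau+W)-\chi(\tau) \tag{3.6}$$

whenever $\|\zeta\|\le\tau$, $\|\zeta'-\zeta\|\le W$ and $\tau+W\le R$.

**Lemma 1.** *If $0<\eta<\Lambda_C$, there is $t>0$ with*

$$2t\le R,\qquad\psi(t)<0<\phi(t),\qquad k(2t)<\varepsilon. \tag{3.7}$$

*For any such $t$, the function $\phi$ has exactly one zero $t^*$ in $[0,2t]$, and $t<t^*<2t$.*

*Proof.* By (3.4), some $t'\le R/2$ has $\Gamma(t')<0$ and $\psi(t')<0$. The function $\psi$ is convex and $\psi(0)=\eta>0$. So it has a zero $t_0\in(0,t')$ with $\psi'(t_0)<0$, and it is negative on $(t_0,t']$. From $\psi'(t_0)<0$ we get $2k(2t_0)<\varepsilon+\gamma\le2\varepsilon$. Moreover, $\phi(t_0)=-t_0\Gamma(t_0)>0$. Hence (3.7) holds for $t$ slightly larger than $t_0$.

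Under (3.7), $\phi$ decreases strictly on $[0,2t]$, and $\phi(2t)\le\psi(t)<0<\phi(t)$. ∎

The next lemma interpolates the classical majorization of the simplified Newton method [12, 14]. Ferreira and Svaiter [15] use the same two bounds, on distance and on residual, in their analysis of Newton's method.

**Lemma 2.** *Assume (A1), (A2) and (3.7). Then $F$ has exactly one zero $x^*$ in $Q(a,2t)$, and there is a curve $u:[0,t^*]\to\mathbb R^n$ from $a$ to $x^*$ with*

$$\|u(\tau)-u(\tau')\|\le|\tau-\tau'|,\qquad\|D^{-1}F(u(\tau))\|\le\phi(\tau).$$

*Proof.* We have $\|A^{-1}\|\le1/\varepsilon$ and $F(x)=Ax+P^{(i)}(x;x)$. Starting from $y^0=0$ and $t_0=0$, put

$$y^{j+1}=y^j-A^{-1}F(y^j),\qquad t_{j+1}=t_j+\phi(t_j)/\varepsilon=(\eta+\chi(t_j))/\varepsilon .$$

The sequence $t_j$ is nondecreasing and tends to $t^*$.

Suppose that $\|y^j\|\le t_j$ and $\|F(y^j)\|\le\phi(t_j)$, as is the case for $j=0$. Then $\|y^{j+1}-y^j\|\le t_{j+1}-t_j$. For $\tau=t_j+\sigma(t_{j+1}-t_j)$ with $0\le\sigma\le1$, define $u(\tau)=y^j+\sigma(y^{j+1}-y^j)$. By (3.6),

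$$\|F(u(\tau))\|\le(1-\sigma)\phi(t_j)+\chi(\tau)-\chi(t_j)=\phi(\tau).$$

The case $\sigma=1$ continues the induction. The curve extends continuously to $t^*$, where its value is a zero of $F$. This zero is unique in $Q(0,2t)$, because $x-A^{-1}F(x)$ has Lipschitz constant $k(2t)/\varepsilon<1$ there. ∎

The last lemma is needed only for Method II. Its term $h^2$ is the source of the constant $1/3$.

**Lemma 3.** *Let $P$ be a real $C^1$ function on the cube $\|\zeta\|_\infty\le R$, with $P'(0)=0$ and*

$$\|P'(\zeta)-P'(\zeta')\|_1\le K\|\zeta-\zeta'\|_\infty+\theta$$

*throughout the cube. Let $\|\bar\zeta\|_\infty\le\tau$, $W>0$ and $\tau+W\le R$. Suppose that $\zeta$ and $\zeta'$ lie within maximum-norm distance $W$ of $\bar\zeta$ and differ in one coordinate only, by $2h$ in modulus. Then*

$$|P(\zeta)+P'(\zeta)(\zeta'-\zeta)-P(\bar\zeta)|\le K\left(\tau W+\tfrac12W^2+h^2\right)+\theta(W+h).$$

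*Proof.* Write $\zeta'=\zeta+2h\nu$, where $\nu$ is a signed coordinate vector. Write $\zeta=\bar\zeta+b\nu+w$, where $w$ vanishes in that coordinate. Then $-W\le b\le W-2h$, and the vectors $\nu_\pm=w/W\pm\nu$ have norm one. The point

$$\zeta''=\zeta-h\nu_-=\bar\zeta+(b+h)\nu+(1-h/W)w$$

lies within distance $W-h$ of $\bar\zeta$. Since $\zeta'-\zeta=h\nu_+-h\nu_-$, the quantity to be estimated is

$$\big[P(\zeta)-hP'(\zeta)\nu_--P(\zeta'')\big]+\big[P(\zeta'')-P(\bar\zeta)\big]+hP'(\zeta)\nu_+ .$$

The three terms are bounded in modulus by

$$\tfrac12Kh^2+\theta h,\qquad(K\tau+\theta)(W-h)+\tfrac12K(W-h)^2,\qquad h\big(K(\tau+W)+\theta\big).$$

These add up to the stated bound. ∎

## 4. Convergence Analysis of Method I

In this section $C=0$. Let $e_*$ be the smallest positive weight $e^{(i)}_m$, let $\bar d=\max_{i,m}(M_i)_{mm}/D_{mm}$, and put $\kappa=\omega e_*/\bar d$.

**Theorem 1.** *Assume (A1), (A2) and (3.2). For every admissible schedule the following statements hold.*

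*(a) Let $0<\eta<\Lambda_0$, and take $t,t^*$ from Lemma 1. Then Method I with $x^0=a$ is well defined, stays in $Q(a,2t)$, and converges to the only zero $x^*$ of $F$ in that box.*

*(b) Let $a=x^*$ be a zero of $F$, and let $0<\delta\le R$ satisfy $\chi(\delta)<\gamma\delta$. Then Method I is well defined and converges to $x^*$ for every $x^0\in Q(x^*,\delta)$.*

*In both cases*

$$\|x^p-x^*\|\le q^l\delta\quad(p\ge p_l),\qquad q=1-\kappa\Delta/\delta\in[0,1), \tag{4.1}$$

*where $\delta=t^*$ and $\Delta=-\Psi(t,t)$ in case (a), and $\Delta=-\Psi(0,\delta)$ in case (b).*

*Proof.* In case (a), let $u$ be the curve of Lemma 2 and put $(\tau_1,W_1)=(t,t)$. In case (b), put $t^*=0$, $u(0)=0$ and $(\tau_1,W_1)=(0,\delta)$. In both cases

$$\Psi(\tau_1,W_1)=-\Delta<0,\quad\Psi(t^*,0)=0,\quad0\le t^*-\tau_1\le W_1,\quad\delta=W_1+t^*-\tau_1 .$$

For $0\le\sigma\le1$ define

$$\tau_\sigma=\sigma\tau_1+(1-\sigma)t^*,\qquad u_\sigma=u(\tau_\sigma),\qquad X_\sigma=Q(u_\sigma,\sigma W_1).$$

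The convexity of $\Psi$ and the Lipschitz property of $u$ give

$$\Psi(\tau_\sigma,\sigma W_1)\le-\sigma\Delta,\qquad\|u_\sigma-u_{\sigma'}\|\le|\sigma-\sigma'|(t^*-\tau_1). \tag{4.2}$$

Hence the boxes $X_\sigma$ are nested and $X_0=\{x^*\}$. Also $x^0\in X_1\subset Q(0,\tau_1+W_1)$. The rest of the proof has three parts.

**Part I.** *If processor $i$ reads $z\in X_\sigma$, its sweep is well defined and*

$$|x^{i,p}_m-(u_\sigma)_m|\le\sigma\big(W_1-\omega\Delta/\bar d\big),\qquad m\in J_i(p). \tag{4.3}$$

Since the boxes are nested, the case $\sigma=0$ follows by letting $\sigma\to0$. So let $\sigma>0$, and abbreviate $u=u_\sigma$, $\tau=\tau_\sigma$ and $W=\sigma W_1$. We use induction on $m\in J_i(p)$, assuming that $|\tilde x_j-u_j|\le W$ for all $j<m$.

Put $d=(M_i)_{mm}$, so that $(N_i)_{mm}=d-1$. The diagonal part of (3.1) reads $|d|-|d-1|=1$, whence $d\ge1$. Define

$$g(\xi)=z_m-u_m+d(\xi-z_m),\qquad\lambda(\xi)=f^{(i)}_m(\zeta_m(\xi)).$$

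Write $\zeta_m(\xi)=(z;y)$. The entry $y_j$ can differ from $z_j$ only if $j=m$, or if $j<m$ and $j\in J_i$. Therefore

$$\big(M_i(y-u)-N_i(z-u)\big)_m=g(\xi)-\sum_{j<m}(L_i)_{mj}(\tilde x_j-u_j)-\sum_{j\ne m}(U_i+N_i)_{mj}(z_j-u_j). \tag{4.4}$$

By (3.1), the two sums together have modulus at most $\rho W$. We now compare $\lambda(\xi)$ with $f^{(i)}_m(u;u)=F_m(u)$, using $|F_m(u)|\le\phi(\tau)$ and (3.6). For $|\xi-u_m|\le W$ this gives

$$|\lambda(\xi)-g(\xi)|\le\phi(\tau)+\rho W+\chi(\tau+W)-\chi(\tau)=\mu W+\Psi(\tau,W)\le\mu W-\sigma\Delta. \tag{4.5}$$

Since $d\ge1$, we have $g(u_m+W)\ge W$ and $g(u_m-W)\le-W$. As $\mu\le1$, the function $\lambda$ has a root in $[u_m-W,u_m+W]$. The root prescribed in Section 2 lies in this interval as well. In case (a), the reason is that $\lambda$ increases strictly on $[-2t,2t]$, because $d>k(2t)$. In case (b), the interval is centred at $a_m$. Thus (4.5) yields

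$$|g(\hat x_m)|\le\mu W-\sigma\Delta. \tag{4.6}$$

With $w=\omega/d\in(0,\bar\omega]$, formula (2.2) becomes

$$x^{i,p}_m-u_m=(1-w)(z_m-u_m)+w\,g(\hat x_m).$$

The convex function $|1-w|+\mu w$ equals one at $w=0$ and at $w=\bar\omega$, so it is at most one in between. Hence $|x^{i,p}_m-u_m|\le W-w\sigma\Delta$, which implies (4.3). Because $0\le r\le\omega$, the value $\tilde x_m$ lies between $z_m$ and $x^{i,p}_m$. So $|\tilde x_m-u_m|\le W$, and the induction is complete.

**Part II.** *We have $x^p\in X_{q^l}$ for all $p\ge p_l$.*

Since $\phi(\tau_1)\ge0$, we have $\Delta\le\gamma W_1\le\gamma\delta$. Also $\kappa\gamma\le\omega\mu\le1$. Therefore $0\le q<1$.

The box $X_1$ is a product of intervals. By Part I and induction on $p$, it contains all iterates and all vectors read. This proves the case $l=0$.

Suppose the assertion holds for $l$, and put $\sigma=q^l$. For $p\ge p'_l$, every vector read belongs to $X_\sigma$. Let $e$ be the total weight of the processors that update component $m$ at such a step. By (4.3),

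$$|x^{p+1}_m-(u_\sigma)_m|\le(1-e)|x^p_m-(u_\sigma)_m|+e\sigma\big(W_1-\omega\Delta/\bar d\big).$$

If $e>0$, then $e\ge e_*$ and the right-hand side is at most $\sigma(W_1-\kappa\Delta)$. If $e=0$, the component does not change. It follows that $\|x^p-u_\sigma\|\le\sigma(W_1-\kappa\Delta)$ for all $p\ge p_{l+1}$. Using (4.2) and $\kappa\Delta=(1-q)\delta$, we obtain

$$\|x^p-u_{q\sigma}\|\le\sigma\big[W_1-(1-q)\delta+(1-q)(t^*-\tau_1)\big]=q\sigma W_1 .$$

This is the assertion for $l+1$.

**Part III.** Since $u_0=x^*$, Part II and (4.2) give

$$\|x^p-x^*\|\le q^l(W_1+t^*-\tau_1)=q^l\delta\qquad(p\ge p_l).$$

This proves (4.1), and with it the convergence. ∎

We now show that neither bound in Theorem 1 can be raised.

**Theorem 2.** *Let $R=\infty$ and $0\le\rho<1$. Let $k\ge0$ be continuous and nondecreasing, and let (3.2) hold.*

*(a) For every $\eta>\Lambda_0$, there is a system satisfying (A1) and (A2), with residual $\eta$, for which Method I started at $a$ fails to converge under some admissible schedule with bounded delays.*

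*(b) If $\delta>0$ and $\chi(\delta)\ge\gamma\delta$, there is a system satisfying (A1) and (A2), with $F(a)=0$, for which the undelayed Method I fails to converge to $a$ from some point of $Q(a,\delta)$.*

*Both systems have three unknowns. If $k(s)=Ks$, their derivatives have Lipschitz constant $K$.*

*Proof.* Take $n=\alpha=3$, $J_i=\{i\}$, $f^{(i)}(x;y)=F(y)$, $a=0$ and $v=\mathbf 1$. Subscripts are read modulo 3, and every processor works at every step.

(a) Extend $k$ and $\chi$ by zero to the negative axis, and put

$$G(x,y)=\begin{cases}\chi(x),&x\ge y,\\2\chi(\bar x)-\chi(y),&x\le y,\end{cases}\qquad\bar x=\frac{x+y}2,$$

$$F_m(x)=x_m-\eta-\rho x_{m+1}-G(x_{m+1},x_{m+2}). \tag{4.7}$$

The function $G$ is continuous and piecewise $C^1$. Its gradient is $(k(x),0)$ for $x>y$ and $(k(\bar x),k(\bar x)-k(y))$ for $x<y$. So $G$ is nondecreasing in $x$ and nonincreasing in $y$, and its gradient has $\ell^1$-norm $k(\max\{x,y\})$. Thus (A1) and (A2) hold with $N_i=0$, $M_i=A$ and $(Ax)_m=x_m-\rho x_{m+1}$.

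If $k(s)=Ks$, then $G$ is $C^1$ and piecewise quadratic. Each of its Hessians is $K$ times one of

$$0,\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

These matrices have norm at most one from $\ell^\infty$ to $\ell^1$. So $F'$ has Lipschitz constant $K$.

Give the three processors cyclically symmetric delays. Then $x^p=\xi_p\mathbf 1$, where $\xi_0=0$ and

$$\xi_{p+1}=T(w,x,y):=(1-\omega)w+\omega\big(\eta+\rho x+G(x,y)\big).$$

The schedule may choose $w,x,y$ freely among $\xi_0,\dots,\xi_p$. If $\phi>0$ on $[0,\infty)$, the undelayed sequence $\xi_{p+1}=\xi_p+\omega\phi(\xi_p)$ tends to infinity. So assume that $\phi$ has a least positive zero $t^*$.

By (3.4), $\psi\ge\eta-\Lambda_0>0$ wherever $\Gamma<0$. Since $\psi(t^*)=t^*\Gamma(t^*)$, it follows that $\Gamma(t^*)\ge0$. Let $W\in(0,t^*]$ be the least zero of $\Gamma$. By continuity $\phi(W)=\psi(W)>0$, so $W<t^*$. On $[W,t^*)$ we have $\psi\ge\phi>0$. Hence

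$$\psi>0\quad\text{on }[0,t^*). \tag{4.8}$$

This forces $\omega>1$, since otherwise $\gamma=\varepsilon$ and $\psi(t^*/2)=\phi(t^*)=0$. Consequently $T$ is nondecreasing in $x$ and nonincreasing in $w$ and $y$.

Put $b_\pm=t^*\pm W$. Using $\phi(t^*)=0$, we compute

$$T(b_\mp,b_\pm,b_\mp)=t^*\pm\Big[(\omega-1+\omega\rho)W+\omega\big(\chi(t^*+W)-\chi(t^*)\big)\Big].$$

By convexity, $\chi(t^*+W)-\chi(t^*)\ge\chi(2W)-\chi(W)=\gamma W$. The bracket is therefore at least $(\omega-1+\omega\mu)W=W$, and

$$T(b_-,b_+,b_-)\ge b_+,\qquad T(b_+,b_-,b_+)\le b_-. \tag{4.9}$$

The schedule begins with the steps

$$\xi_{p+1}=T(\xi_0,\xi_p,\xi_0)=\xi_p+\omega\psi(\xi_p/2).$$

By (4.8), the increments have a positive lower bound as long as $\xi_p\le b_+<2t^*$. Hence $\xi_{p^*}\ge b_+$ for some $p^*$, while $\xi_0=0<b_-$. Continue with

$$\xi_{p^*+1}=T(\xi_{p^*},\xi_0,\xi_{p^*}),\qquad\xi_{p+1}=T(\xi_p,\xi_{p-1},\xi_p)\quad(p>p^*).$$

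By (4.9) and monotonicity, these values are alternately at most $b_-$ and at least $b_+$. The delays are bounded, and the sequence does not converge.

(b) Since $k(0)<\gamma$, we may decrease $\delta$ until $\chi(\delta)=\gamma\delta$. Take

$$F_m(x)=x_m\mp\big(\rho x_{m+1}+\mathrm{sgn}(x_{m+1})\chi(|x_{m+1}|)\big),$$

with the upper sign if $\omega\le1$ and the lower sign if $\omega>1$. One undelayed step maps $\delta\mathbf 1$ to $(1-\omega\pm\omega\mu)\delta\mathbf 1=\pm\delta\mathbf 1$. As $F$ is odd, all iterates have norm $\delta$. ∎

## 5. Convergence Analysis of Method II

For Method II we replace (A2) by the following hypothesis.

**(A3)** Each $f^{(i)}$ is $C^1$ on $Q(a,R)\times Q(a,R)$, with $M_i=\partial_2f^{(i)}(a;a)$ and $N_i=-\partial_1f^{(i)}(a;a)$. There are $K,\theta\ge0$ such that, on this set,

$$\big\|D^{-1}\big[(f^{(i)})'(\zeta)-(f^{(i)})'(\zeta')\big]\big\|\le K\|\zeta-\zeta'\|+\theta,\qquad\Big|H^{(i)}_{mm}(\zeta)-\frac{\partial f^{(i)}_m}{\partial y_m}(\zeta)\Big|\le\theta|D_{mm}|.$$

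The case $\theta=0$ is the AOR-Newton method with a Lipschitz derivative. In this section the functions of Section 3 are formed with

$$k(s)=4\theta+Ks,\qquad c=\bar\omega^{-2},\qquad C=cK.$$

With this $k$, (A3) implies (A2).

**Theorem 3.** *Assume (A1), (A3) and (3.2). Then all conclusions of Theorem 1 hold for Method II, provided that $0<\eta<\Lambda_C$ in (a) and $\chi(\delta)+C\delta^2<\gamma\delta$ in (b).*

*Proof.* Lemmas 1 and 2 and the construction of the boxes $X_\sigma$ are valid for every $C\ge0$. Only the derivation of (4.6) has to be changed. In the notation of Part I, put

$$\lambda(\xi)=f^{(i)}_m(\zeta_m(z_m))+H^{(i)}_{mm}(\zeta_m(z_m))(\xi-z_m),\qquad\xi_\pm=z_m+\frac{u_m\pm W-z_m}{\bar\omega}.$$

The interval $[\xi_-,\xi_+]$ contains $z_m$, lies in $[u_m-W,u_m+W]$, and has length $2W/\bar\omega$. For $\xi$ in this interval, apply Lemma 3 to $P^{(i)}_m$ with

$$\bar\zeta=(u;u),\qquad\zeta=\zeta_m(z_m),\qquad\zeta'=\zeta_m(\xi),\qquad h=\tfrac12|\xi-z_m|\le W/\bar\omega .$$

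The error in $H^{(i)}_{mm}$ contributes at most $2\theta h$. Together with (4.4), this gives

$$\begin{aligned}|\lambda(\xi)-g(\xi)|&\le\phi(\tau)+\rho W+K\left(\tau W+\tfrac12W^2+h^2\right)+\theta(W+3h)\\&\le\mu W+\Psi(\tau,W)\le\mu W-\sigma\Delta .\end{aligned}$$

On the other hand,

$$g(\xi_+)\ge\xi_+-u_m=\Big(1-\frac1{\bar\omega}\Big)(z_m-u_m)+\frac W{\bar\omega}\ge\mu W,$$

and likewise $g(\xi_-)\le-\mu W$. So the affine function $\lambda$ is negative at $\xi_-$ and positive at $\xi_+$. Its slope is therefore nonzero, its root $\hat x_m$ lies in $[\xi_-,\xi_+]$, and (4.6) follows. The rest of the proof of Theorem 1 applies unchanged. ∎

For $\theta=0$, $\omega\le1$ and $R\ge\varepsilon/K$, formula (3.5) turns the residual condition into $K\eta<\frac13(1-\rho)^2$. The next theorem shows that the loss against Method I is real at $\omega=1$.

**Theorem 4.** *Let $\theta=0$, $K>0$, $R=\infty$ and $0\le\rho<1$, and let (3.2) hold. Suppose that either*

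*(a) $\omega\ge1$, $(5+2c)\gamma\ge(3+2c)\varepsilon$ and $\eta>\Lambda_C$; or*

*(b) $\eta>\frac53\Lambda_C$.*

*Then there is a system satisfying (A1) and (A3), with residual $\eta$, for which the AOR-Newton method started at $a$ fails to converge under some admissible schedule with bounded delays.*

*Proof.* By scaling we may take $K=1$. We keep the three-processor setting of Theorem 2.

(a) Put $\bar t=(\varepsilon+\gamma)/(4+2c)$. By (3.5),

$$\psi(t)=\eta-\Lambda_C+(2+c)(t-\bar t)^2. \tag{5.1}$$

Define

$$F_m(x)=x_m-\eta-\rho x_{m+1}-\tfrac12x_{m+1}^2+S^2,\qquad S=\max\Big\{0,\ \frac{x_{m+1}-x_m}2-\Big(1-\frac1\omega\Big)\bar t\Big\}. \tag{5.2}$$

This function is $C^1$ and piecewise quadratic. In the variables $(x_m,x_{m+1})$, its Hessians are

$$\begin{pmatrix}0&0\\0&-1\end{pmatrix}\qquad\text{and}\qquad\frac12\begin{pmatrix}1&-1\\-1&-1\end{pmatrix}.$$

Both have norm one from $\ell^\infty$ to $\ell^1$. Hence (A1) and (A3) hold, and the residual at $0$ is $\eta$.

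Again $x^p=\xi_p\mathbf 1$. As long as $0\le\xi_p<2$, let processor $m$ read $x_m=\xi_0=0$ and $x_{m+1}=\xi_p=:2t$. The Newton denominator is then $1-S\in(0,1]$. Substituting into (2.3) and (2.2) gives

$$\xi_{p+1}-\xi_p=\frac\omega{1-S}\Big[\psi(t)-\Big(S-\frac t\omega\Big)^2\Big].$$

As a function of $t$, the quantity $S-t/\omega$ vanishes at $\bar t$ and has slopes $-1/\omega$ and $1-1/\omega$. So $|S-t/\omega|\le|t-\bar t|$. By (5.1), each increment is at least $\omega(\eta-\Lambda_C)$, and $\xi_p\ge2$ after finitely many steps.

From then on, use no delays. Then $S=0$ and $\xi_{p+1}=\xi_p+\omega\phi(\xi_p)\ge\xi_p+\omega\eta$, so $\xi_p\to\infty$.

(b) If $t$ is feasible in (3.4) for $\Lambda_0$, then $3t/5$ is feasible for $\Lambda_C$, because $c\le1$. It yields at least $3/5$ of the value. Thus $\Lambda_C\ge\frac35\Lambda_0$, and so $\eta>\Lambda_0$. The system (4.7) with $k(s)=s$ satisfies (A3), and its $m$th equation is affine in $x_m$. On this system the AOR-Newton method coincides with Method I, so Theorem 2(a) applies. ∎

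Two remarks relate these results to [1] and state their limits.

**Remark I.** Assume the hypotheses of [1, Theorem 1], and take $a=x^*$. Choose $\rho<1$ slightly larger than the spectral radius of $|D|^{-1}|B|$, so that $\omega<2/(1+\rho)$, and put $v=(\rho I-|D|^{-1}|B|)^{-1}\mathbf 1$. Let $k(s)$ be the largest norm of the derivatives of the $P^{(i)}$ on $Q(a,s)\times Q(a,s)$. Then (A1) and (A2) hold for small $R$, with $k(0)=0$. Hence Theorem 1(b) contains that theorem and supplies an explicit neighbourhood. In the same way, Theorem 3 with $K=0$ and small $\theta$ and $R$ contains [1, Theorem 2].

**Remark II.** Sharpness refers to the worst case among all systems with the given data, and an individual system may converge beyond the threshold. We have not decided the borderline case $\eta=\Lambda_C$. For the AOR-Newton method outside the parameter range of Theorem 4(a), we have shown only that the best threshold lies between $\Lambda_C$ and $\frac53\Lambda_C$.

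## 6. Numerical Illustrations

Table I evaluates the bounds on $K\eta/(1-\rho)^2$ from (3.5) for $\rho=1/2$. For comparison, the first row shows what the estimate (4.5) gives for Method I if the box stays centred at $x^0$, as in the usual contraction argument. That requires $\Psi(0,W)<0$ for some $W$, which means $K\eta<\gamma^2/2$. An asterisk marks a value proved to be best possible.

**Table I.** Bounds on $K\eta/(1-\rho)^2$ for $\rho=1/2$

| $\omega$ | 1 | 1.05 | 1.1 | 1.2 | 1.3 |
|---|---|---|---|---|---|
| Method I, fixed centre | 0.500\* | 0.328 | 0.202 | 0.056 | 0.003 |
| Method I, Theorem 1 | 0.500\* | 0.409\* | 0.335\* | 0.198\* | 0.050\* |
| AOR-Newton, Theorem 3 | 0.333\* | 0.282\* | 0.236 | 0.140 | 0.036 |

As $\omega$ approaches $2/(1+\rho)$, the exact threshold vanishes like $\gamma$, while the fixed-centre bound vanishes like $\gamma^2$.

Table II concerns the system (5.2) with $\rho=0$, $\omega=1$ and $\eta=0.4$, so that $1/3<K\eta<1/2$. Without delays, the AOR-Newton iterates satisfy $\xi_{p+1}=0.4+\xi_p^2/2$ and converge to $1-\sqrt{0.2}\approx0.553$. With the delays of Theorem 4(a), they satisfy $\xi_{p+1}=(0.4+\xi_p^2/4)/(1-\xi_p/2)$ until they exceed 2.

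**Table II.** AOR-Newton iterates $\xi_p$

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| No delays | 0.400 | 0.480 | 0.515 | 0.533 | 0.542 | 0.547 | 0.550 | 0.551 |
| Delays | 0.400 | 0.550 | 0.656 | 0.755 | 0.872 | 1.046 | 1.413 | 3.061 |

After these eight steps the delayed iteration diverges, even if no further delay occurs. By Theorem 1, Method I converges on the same system from the same point under every admissible schedule.
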